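# Transience of Optimum and a Half-Bit Law for Training Weight and Activation Quantized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision networks are usually trained by accumulating straight-through (coarse) gradients in float weights, which are quantized at every step. The quantized iterates oscillate. For a two-layer model with binary or ternary weights, Long, Yin and Xin proved that the oscillation keeps returning to the global optimum if the teacher is almost quantized. We determine what the same algorithm achieves with multi-bit weights and a typical teacher. For every symmetric alphabet that contains zero and has at least five levels, the optimum of most teachers is visited only finitely often. For uniform alphabets of growing bit-width we find the exact price. With a wide Gaussian teacher, every late iterate has $\sqrt2+o(1)$ times the optimal loss, so training wastes half a bit. With a power-law teacher of tail index $\alpha$, it wastes a fraction $2/(\alpha+2)$ of all bits. Moreover, the loss returns to chance level infinitely often if $\alpha<6$, and only finitely often if $\alpha>6$. These results hold for every initialization, every bounded non-summable learning rate, and every batch size.

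## 1. Introduction

Quantizing weights and activations reduces the memory and arithmetic that a neural network needs at inference time. Training then becomes a discrete problem,

$$\min_w f(w)\quad\text{subject to}\quad w\in\mathcal Q, \tag{1}$$

where $\mathcal Q$ consists of the vectors whose entries lie in a finite alphabet, up to one shared scale. The sample loss is piecewise constant. Its gradient is therefore replaced by a *coarse gradient* $\tilde\nabla f$, built from a straight-through estimator (STE) (Bengio et al., 2013). Combining this with BinaryConnect (Courbariaux et al., 2015) gives the iteration

$$y^{t+1}=y^t-\eta_t\tilde\nabla f(w^t),\qquad w^{t+1}=\mathrm{proj}_{\mathcal Q}(y^{t+1}). \tag{QUANT}$$

The sequence $\{w^t\}$ generically diverges. This would do little harm if it passed through a solution of (1) from time to time, since one could keep the best iterate. Long, Yin and Xin (2020) established such *recurrence* for binary and ternary weights and nearly quantized teachers. In this paper we ask how well QUANT solves (1) in their model when the weights have more bits and the teacher is random.

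### 1.1 Related works

Yin et al. (2019) computed the coarse gradient of the two-layer model and showed that it gives a descent direction. Following Long, Yin and Xin (2020), Jeong, Xin and Yin (2025) proved recurrence from finitely many samples, and recovery by averaging, for a teacher that is itself binary. Ichikawa et al. (2025) derived high-dimensional STE dynamics on a fixed grid. Eamaz (2027) bounded the average loss of oscillating weights relative to the best real weights within the range of a fixed grid. These works do not compare multi-bit iterates with the optimum of (1), where the range is also a variable. Nagel et al. (2022) documented the oscillation empirically, including the accumulation of float weights at rounding thresholds.

We use two known ideas. First, in this model QUANT is the herding recursion of Welling (2009), which Bach et al. (2012) identified as a conditional gradient method; see Dockhorn et al. (2021) for a related view of BinaryConnect. Lemma 2 is a version of their convergence argument. Second, the balance between rounding error and clipping error in an *optimal* uniform quantizer is classical (Bennett, 1948; Hui and Neuhoff, 2001). The formula for the optimal loss in Lemma 4 is a finite-sample form of it.

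### 1.2 Main contributions

1. For light-tailed teachers we find the limiting ratio between the loss of QUANT and the optimal loss. It equals $\sqrt2$ for wide Gaussian teachers (Theorem 1).
2. For power-law teachers we show that QUANT has a worse exponent than the optimum. We also locate a transition at tail index six, below which chance-level iterates recur (Theorem 2).
3. We prove that the optimum is transient for most teachers as soon as the alphabet has five levels (Theorem 3).

The cause is that oscillation cancels rounding error on average, but does not cancel clipping error in the same way. The algorithm therefore selects a range that suits the average of its iterates and is too wide for each one of them.

**Organization.** Section 2 describes the model, and Section 3 states the results. Section 4 explains the argument and states the lemmas. Complete proofs are in the Appendix.

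## 2. Preliminaries

### 2.1 Problem Setup

The network maps an input $Z\in\mathbb R^{N\times n}$ with i.i.d. standard Gaussian entries to $v^\top\sigma(Zw)$. Here $\sigma(s)=1_{s>0}$, and $v\ne0$ is fixed. Given a real-valued teacher $w^*$, the loss is

$$f(w)=\tfrac12\,\mathbb E\big(v^\top\sigma(Zw)-v^\top\sigma(Zw^*)\big)^2 .$$

The alphabet is $\mathcal A=\{0,\pm a_1,\dots,\pm a_L\}$ with $0=a_0<a_1<\dots<a_L$, and $\mathcal Q=\{sq:s\ge0,\ q\in\mathcal A^n\}$. The alphabet is *uniform* if $a_i=i$. Symmetric $b$-bit integers have $L=2^{b-1}-1$.

We use averages over coordinates:

$$\langle y\rangle=\frac1n\sum_jy_j,\qquad \langle y,y'\rangle=\langle yy'\rangle,\qquad \|y\|^2=\langle y^2\rangle,\qquad \mu(S)=\frac{|S|}n .$$

Scalar functions and inequalities act coordinatewise. Put $x=w^*/\|w^*\|$. By sign symmetry we assume $x\ge0$.

### 2.2 Characterization of Optimal Solutions

Let $\theta(w)$ be the angle between $w$ and $x$. Lemma 1 of Long, Yin and Xin (2020) states that

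$$f(w)=\frac{v^\top v}{2\pi}\,\theta(w). \tag{2}$$

We write $f^*$ and $\theta^*$ for the minima over $\mathcal Q\setminus\{0\}$. The angle $\pi/2$ is *chance level*, since the outputs of student and teacher are then independent.

The unit vectors of $\mathcal Q$ are called *states*, and they form a finite set $\mathcal C$. Define

$$h(y)=\max_{z\in\mathcal C}\langle y,z\rangle,\qquad F(y)=\{z\in\mathcal C:\langle y,z\rangle=h(y)\}.$$

The normalized optima of (1) are the elements of $F(x)$.

### 2.3 Coarse Gradient

The ReLU STE gives the sample coarse gradient

$$Z^\top\big(\sigma(Zw)\odot v\big)\big(v^\top\sigma(Zw)-v^\top\sigma(Zw^*)\big).$$

By Lemma 2 of Long, Yin and Xin (2020), its mean is $v^\top v/(2\sqrt{2\pi})$ times the difference of the Euclidean unit vectors along $w$ and $w^*$. After normalizing $w^t$ and multiplying $y^t$ by $\sqrt n$, QUANT reads

$$y^{t+1}=y^t+\gamma_t(x-w^t+\zeta^t),\qquad w^t\in F(y^t),\qquad \gamma_t=\frac{v^\top v}{2\sqrt{2\pi}}\,\eta_t. \tag{3}$$

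We assume that the $\eta_t>0$ are deterministic and bounded, with $\sum_t\eta_t=\infty$. The noise $\zeta^t$ is any martingale difference sequence with bounded conditional variance. This covers the population gradient ($\zeta^t=0$) and fresh minibatches of any size.

A statement about $w^t$ holds **eventually** if, for every $y^0$, every such learning rate and noise, and every tie-breaking rule, it almost surely holds for all large $t$.

### 2.4 Weight Quantization Step

For each state $z$, fix a *code* $q\in\mathcal A^n$ with $z=q/\|q\|$. Call $d(z)=1/\|q\|$ its *step*. Let $Q_d$ round to the nearest point of $d\mathcal A$, and put $D_y(d)=\|y-Q_d(y)\|^2$.

**Lemma 1.** *Let $y\ge0$ be nonzero. Then $\min_dD_y(d)=\|y\|^2-h(y)^2$. If $z\in F(y)$, then $s=h(y)d(z)$ minimizes $D_y$, and $h(y)z=Q_s(y)$. No coordinate of this rounding is a tie.*

## 3. Main Results

Let the entries of $w^*$ be i.i.d. copies of a random variable $g$ that has a density and satisfies $\mathbb Eg^2=1$. In the first two theorems the alphabet is uniform, $L\to\infty$, and $n=n(L)$. We consider two regimes, with tail asymptotics taken as $s\to\infty$.

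- **(L)** $-\log\mathbb P(|g|>s)\sim(s/s_0)^\beta$ for some $s_0,\beta>0$, and $\log n/\log L\to\nu\in(0,\infty]$.
- **(H)** $\mathbb P(|g|>s)\sim c_0s^{-\alpha}$ for some $c_0>0$ and $\alpha>2$, and $n\ge L^4$.

**Theorem 1 (Half-bit law).** *Assume (L) and fix $\epsilon>0$. With probability tending to one over the teacher, eventually*

$$\left|\frac{f(w^t)}{f^*}-\left(\frac{\min\{\nu,4\}}{\min\{\nu,2\}}\right)^{1/\beta}\right|\le\epsilon .$$

For $n\ge L^4$, the ratio is $\sqrt2$ for Gaussian teachers and $2$ for Laplace teachers. One more bit asymptotically halves $f^*$ (Lemma 4), so these ratios amount to half a bit and one bit. The theorem concerns *every* late iterate, so selecting the best late checkpoint does not help. The ratio tends to one when at most $L^2$ weights share a scale.

**Theorem 2 (Heavy tails).** *Assume (H), fix $\epsilon\in(0,1)$, and put*

$$\bar\theta=\frac1{\sqrt{12}}\left(\frac{72\,c_0\min\{4,\alpha-2\}}{\alpha-1}\right)^{\frac1{\alpha+2}}L^{-\frac{\alpha-2}{\alpha+2}}.$$

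*With probability tending to one over the teacher, the following statements hold.*

1. *The optimal angle $\theta^*$ is within a constant factor of $L^{-(\alpha-2)/\alpha}$.*
2. *Eventually, either $|\theta(w^t)/\bar\theta-1|\le\epsilon$ or $|\theta(w^t)-\pi/2|\le\epsilon$.*
3. *If $\alpha>6$, eventually only the first alternative occurs.*
4. *If $\alpha<6$, the second alternative almost surely occurs infinitely often in every run. Its upper and lower frequencies, with time weighted by $\eta_t$, are within a factor $1\pm\epsilon$ of $\frac{6-\alpha}{4(\alpha-2)}\bar\theta^2$.*

Thus the best late iterates with $b$ bits match the optimum with only $\frac{\alpha}{\alpha+2}b+O(1)$ bits. Tail indices on both sides of six have been reported for trained networks. Dotzel et al. (2024) fit Student distributions with about $2.7$ degrees of freedom to the weights of ResNet-18, and about $6.8$ to those of LLaMA2-7B.

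The next result needs no limit in the bit-width.

**Theorem 3 (Transience).** *Fix any alphabet $\mathcal A$ with $L\ge2$, and let $w^*$ be uniform on the sphere. With probability tending to one as $n\to\infty$, eventually $f(w^t)>f^*$.*

This includes symmetric integers with three or more bits, floating-point formats such as FP4, and power-of-two alphabets with zero and at least five levels.

The lost bits can be recovered. Put $S_t=\sum_{s<t}\gamma_s$ and $\bar w^t=S_t^{-1}\sum_{s<t}\gamma_sw^s$.

**Corollary 1.** *Assume (L) or (H), and fix $\epsilon>0$. With probability tending to one, eventually $f(\mathrm{proj}_{\mathcal Q}(\bar w^t))\le(1+\epsilon)f^*$.*

## 4. Proof Sketch

We first show that all late iterates lie on one face of a polytope. For many levels, we then show that this face has at most two kinds of vertices, and we compute their losses. For a fixed alphabet, we show that the optimum can lie on the face only through an unlikely coincidence.

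### 4.1 The Limit Face

Let $p$ be the point of $P=\mathrm{conv}\,\mathcal C$ nearest to $x$. Our random teachers almost surely lie outside $P$. Put

$$u=x-p,\qquad \tau=h(u)=\langle u,p\rangle>0,\qquad \xi=u/\tau,\qquad F=F(u).$$

**Lemma 2.** *Almost surely $y^t/S_t\to u$ and $\bar w^t\to p$. Eventually $w^t\in F$. Moreover, $0\le u\le x$.*

A *mixing law* is a probability distribution $\Pi$ on $F$ with mean $p$. By Lemma 2, every limit point of the $\gamma$-weighted empirical distribution of $\{w^t\}$ is a mixing law.

Since $h(\xi)=1$, Lemma 1 shows that each $z\in F$ equals $Q_{d(z)}(\xi)$, and that its step minimizes $D:=D_\xi$. For every mixing law,

$$x=\tau\xi+\mathbb E_\Pi Q_{d(z)}(\xi), \tag{4}$$

$$\mathbb E_\Pi\|z-x\|^2=2\langle u,x\rangle=2\tau+2\|u\|^2. \tag{5}$$

### 4.2 Many Levels

Write $\rho_d(s)=\mathrm{dist}(s,d\mathbb Z)^2$ and $R(s)=\|(x-s)_+\|$. Under (L), put $T_\kappa=s_0(\kappa\log L)^{1/\beta}$ and $T_*=T_{\min\{\nu,4\}}$. Under (H), put $T_*=L^{4/(\alpha+2)}$. In both cases let $\delta=T_*/L$, which tends to zero.

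**Lemma 3.** *Every sequence of values $L\to\infty$ has a subsequence along which the following hold almost surely.*

*(a) The empirical law of $x$ converges to the law of $|g|$, and $\|x1_S\|\to0$ whenever $\mu(S)\to0$.*

*(b) If $d\to0$ and $Ld\to\infty$, then $\langle\rho_d(x)\rangle\sim d^2/12$.*

*(c) Under (L), $\langle x^21_{x\ge T_\kappa}\rangle\le L^{-\kappa+o(1)}$ for each $\kappa>0$. If $\kappa>\nu$, this average is zero for large $L$. If $\kappa<\nu$, then $R(T_\kappa)^2\ge L^{-\kappa-o(1)}$.*

*(d) Under (H), if $s\asymp T_*$ or $s\asymp L^{2/\alpha}$, then*

$$\mu(x>s)\sim c_0s^{-\alpha},\qquad \langle(x-s)_+\rangle\sim\frac{c_0s^{1-\alpha}}{\alpha-1},\qquad R(s)^2\sim\frac{2c_0s^{2-\alpha}}{(\alpha-1)(\alpha-2)}.$$

By the subsequence criterion for convergence in probability, it suffices to treat a deterministic sequence of teachers with these properties. We fix such a sequence, together with an arbitrary mixing law for each teacher. All estimates below are uniform over the states and mixing laws concerned.

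**Lemma 4.** *Under (L), $\theta^*\sim T_{\min\{\nu,2\}}/(\sqrt{12}\,L)$. Under (H), $\theta^*\asymp L^{-(\alpha-2)/\alpha}$. In both cases $\tau\le\|u\|=O(\delta^2)=o(\theta^*)$.*

The two scales in this lemma explain the theorems. The nearest state balances the clipping error $R(Ld)$ against $d$. A mixture of states can cancel the rounding error, leaving only a loss of norm of order $d^2$. It therefore balances $R(Ld)$ against $d^2$. Squaring the tolerated Gaussian tail widens the range by $\sqrt2$.

It remains to pass from the mixture to each of its states. We split the distortion into rounding and clipping parts:

$$D(d)=G(d)+K(d),\qquad G(d)=\langle\rho_d(\xi)1_{\xi\le Ld}\rangle,\qquad K(d)=\langle(\xi-Ld)_+^2\rangle .$$

Here $0\le G(d)\le d^2/4$, and $K$ is convex and nonincreasing. Call $z\in F$ *regular* if $d(z)\le1$, and a *spike* otherwise. Let $\chi$ be the $\Pi$-mass of the spikes.

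**Lemma 5.** *The empirical law of $\xi$ converges to the law of $|g|$. Regular states have $d\to0$ and $Ld\to\infty$. Spikes have $d\to\infty$, $\mu(\mathrm{supp}\,z)\to0$ and $\theta(z)\to\pi/2$. Moreover, $\chi=O(\delta^2)$.*

Let $\mathbb E_0$ denote expectation under $\Pi$ conditioned on the regular states. Put $\Delta=\mathbb E_0\,d(z)$ and $T=L\Delta$. The next lemma is the main step.

**Lemma 6.** *We have $\Delta\asymp\delta$ and $\tau\sim\Delta^2/24+\chi\asymp\delta^2$. Every regular state has $d(z)\sim\Delta$ and $\theta(z)\sim\Delta/\sqrt{12}$. For each fixed $\epsilon\in(0,1/4)$ and all large $L$,*

$$T\langle(\xi-(1+\epsilon)T)_+\rangle\le(1+\epsilon)\frac{\Delta^2}{12},\qquad T\langle(\xi-(1-\epsilon)T)_+\rangle\ge(1-\epsilon)\frac{\Delta^2}{12}. \tag{6}$$

The difficulty is that $\xi$ depends on the grids in use and could accumulate at their thresholds. So the usual formula $G(d)\approx d^2/12$ cannot be assumed. We show that any appreciable displacement of $\xi$ from a multiple of $x$ raises the mean rounding error above this value. Optimality of the steps forbids such a rise.

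Finally we describe the large coordinates. Put $Y=\tau(\xi-T)_+$ and $r=\mathbb E_\Pi[z\,1_{z\text{ is a spike}}]$.

**Lemma 7.** *Uniformly over coordinates,*

$$x=\min(\xi,T)+Y+r+o(T). \tag{7}$$

*If $\mu(S)\to0$, then $\|\min(\xi,T)1_S\|\to0$. Every spike satisfies $\langle Y,z\rangle\sim\tau$.*

So spikes require $\|Y\|\ge(1-o(1))\tau$. Light tails give $\|Y\|=o(\tau)$. Power-law tails without spikes give $\|Y\|^2\sim\frac4{\alpha-2}\tau^2$, which produces the threshold $\alpha=6$.

### 4.3 Fixed Alphabets

An optimum in $F$ is a rounding of both $x$ and $\xi$. Each rounding threshold then imposes a linear condition on $p$, with accuracy about $1/n$. With five or more levels, two of these conditions are independent. Given the direction of $u$, they have joint probability at most about $1/n$. Only $O(n^{1-c})$ states of $F$ can be optimal, so a union bound proves Theorem 3.

## 5. Concluding Remarks

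In the two-layer model, recurrence of the optimum does not extend to multi-bit weights and typical teachers. For many levels, the loss of QUANT is determined by the tail of the teacher and by the number of weights that share a scale. Changing the initialization, learning rate or batch size has no effect on it. Quantizing the average of the quantized iterates removes the gap asymptotically.

The analysis uses Gaussian inputs and the exact projection onto $\mathcal Q$. Deep networks and scales learned by gradient descent remain open, as does the existence of spikes at exactly $\alpha=6$.

## References

- Bach, F., Lacoste-Julien, S., Obozinski, G. (2012). On the equivalence between herding and conditional gradient algorithms. ICML.
- Bengio, Y., Léonard, N., Courville, A. (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
- Bennett, W. R. (1948). Spectra of quantized signals. Bell System Technical Journal 27.
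- Courbariaux, M., Bengio, Y., David, J.-P. (2015). BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS.
- Dockhorn, T., et al. (2021). Demystifying and generalizing BinaryConnect. NeurIPS.
- Dotzel, J., et al. (2024). Learning from students: Applying t-distributions to explore accurate and efficient formats for LLMs. ICML.
- Eamaz, A. (2027). What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
- Hui, D., Neuhoff, D. L. (2001). Asymptotic analysis of optimal fixed-rate uniform scalar quantization. IEEE Transactions on Information Theory 47.
- Ichikawa, Y., Kashiwamura, S., Sakata, A. (2025). High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693.
- Jeong, H., Xin, J., Yin, P. (2025). Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.
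- Long, Z., Yin, P., Xin, J. (2020). Recurrence of optimum for training weight and activation quantized networks. arXiv:2012.05529.
- Nagel, M., et al. (2022). Overcoming oscillations in quantization-aware training. ICML.
- Welling, M. (2009). Herding dynamical weights to learn. ICML.
- Yin, P., et al. (2019). Understanding straight-through estimator in training activation quantized neural nets. ICLR.

## Appendix

### Proof of Lemma 1

The squared distance from $y$ to the ray through a state $z$ is $\|y\|^2-\langle y,z\rangle_+^2$. So the nearest points of $\mathcal Q$ are the vectors $h(y)z$ with $z\in F(y)$, and all have norm $h(y)$. Such a vector equals $sq$, and it is in particular nearest to $y$ within $s\mathcal A^n$. A tie in one coordinate would give a second nearest point with a different norm. ∎

### Proof of Lemma 2

Let $e^t=y^t-S_tu$, so that $e^{t+1}=e^t+\gamma_t(p-w^t+\zeta^t)$. Over $P$, the point $w^t$ maximizes $\langle y^t,\cdot\rangle$ and $p$ maximizes $\langle u,\cdot\rangle$. Hence $\langle e^t,p-w^t\rangle\le0$, and

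$$\mathbb E_t\|e^{t+1}\|^2\le\|e^t\|^2+C\gamma_t^2 .$$

Also $\sum_{s\ge t}\gamma_s^2/S_{s+1}^2\le(\sup_s\gamma_s)/S_t$. Therefore

$$\|e^t\|^2/S_t^2+C\sum_{s\ge t}\gamma_s^2/S_{s+1}^2$$

is a nonnegative supermartingale with mean $O(1/S_t)$. It follows that $e^t/S_t\to0$ almost surely. The same argument applies to $\sum_{s<t}\gamma_s\zeta^s$, and summing the recursion gives $\bar w^t\to p$. Since $\mathcal C$ is finite, $F(y)\subset F(u)$ for all $y$ near $u$. So eventually $w^t\in F$.

If $u_j<0$, then $z_j\le0$ for all $z\in F$, and hence $x_j=u_j+p_j<0$, a contradiction. Thus $u\ge0$, and Lemma 1 gives $p\ge0$. ∎

### Proof of Lemma 3

It suffices to check countably many convergences in probability. Monotonicity then handles the remaining values of $\kappa$ and $s$, as well as the normalization by $\|w^*\|\to1$.

(a) The law of large numbers gives weak convergence. The second moments also converge, which gives uniform integrability of $x^2$.

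(b) The map $k\mapsto\langle\rho_1(kw^*)\rangle$ is $\|w^*\|$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/L$. Since $n/\log L\to\infty$, we get

$$\sup_{0\le k\le L}|\langle\rho_1(kw^*)\rangle-\mathbb E\rho_1(kg)|\to0$$

in probability. By the Riemann–Lebesgue lemma, $\mathbb E\rho_1(kg)\to1/12$ as $k\to\infty$. Take $k=1/(d\|w^*\|)$.

(c) Both $\mathbb P(|g|\ge T_\kappa)$ and $\mathbb E[g^21_{|g|\ge T_\kappa}]$ equal $L^{-\kappa+o(1)}$. Markov's inequality and a union bound give the first two claims. For $\kappa<\kappa'<\nu$, Chebyshev's inequality gives $\mu(x>T_{\kappa'})=L^{-\kappa'+o(1)}$. This bounds $R(T_\kappa)^2$ from below for large $L$. Now let $\kappa'\downarrow\kappa$.

(d) Integrating the tail of $|g|$ gives the stated expressions for the expectations. The expected number of exceedances of $s$ tends to infinity because $n\ge L^4$. Conditionally on $|g|>s$, the variables $(g/s)^2$ are uniformly integrable because $\alpha>2$. The weak law of large numbers therefore applies to the exceedances. ∎

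### Proof of Lemma 4

By Lemma 1, $\sin^2\theta^*=\min_dD_x(d)$, where

$$D_x(d)=\langle\rho_d(x)1_{x\le Ld}\rangle+R(Ld)^2 .$$

The choice $d=L^{-1/2}$ shows that the minimum tends to zero. Since $g$ has a density and unbounded support, Lemma 3(a) gives

$$D_x(d)\to0\quad\Longrightarrow\quad d\to0\ \text{ and }\ Ld\to\infty. \tag{8}$$

The same implication holds for $d^2/12+R(Ld)^2$. Lemma 3(b) now yields

$$(\theta^*)^2\sim\min_d\,[\,d^2/12+R(Ld)^2\,].$$

Under (L), $R(T_\kappa)^2$ is $o(L^{-2})$ if $\kappa>\min\{\nu,2\}$. It exceeds $L^{-2}$ by a power of $L$ if $\kappa<\min\{\nu,2\}$. Under (H), the increasing term and the decreasing term have equal order at $Ld=L^{2/\alpha}$. This proves both formulas for $\theta^*$, and they imply $\delta^2=o(\theta^*)$.

Lemma 3(c) also gives, under (L) and for each fixed $\epsilon\in(0,1)$,

$$R((1-\epsilon)T_*)/\delta^2\to\infty,\qquad \langle x^21_{x\ge(1+\epsilon)T_*}\rangle=o(\delta^4). \tag{9}$$

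Under (H), $R(aT_*)\sim Ca^{1-\alpha/2}\delta^2$ for each fixed $a>0$, with $C$ independent of $a$. So $R(2T_*)=O(\delta^2)$ in both regimes.

Round each coordinate of $\min(x,2T_*)$ randomly, without bias, to a neighboring point of $2\delta\mathcal A$. The resulting vector $U\in\mathcal Q$ has $\mathbb E\|U\|^2\le1+\delta^2$. Since $U\in\|U\|P$ and $0\in P$, its mean lies in $(1+\delta^2)P$. Hence $\|u\|\le R(2T_*)+\delta^2=O(\delta^2)$. ∎

### Proof of Lemma 5

By (5) and Lemma 4, some $z_1\in F$ has $\|z_1-x\|\to0$. By (8), its step satisfies $d_1\to0$ and $Ld_1\to\infty$. Since $|z_1-\min(\xi,Ld_1)|\le d_1/2$, the difference $\xi-x$ tends to zero in $\mu$-measure. This proves the first claim.

Let $z\in F$ have step $d$. If $Ld\le M$ along a subsequence, with $M$ fixed, then

$$1=\|z\|\le\|\min(\xi,M)\|+d/2\to\big(\mathbb E\min(g^2,M^2)\big)^{1/2}<1 .$$

So $Ld\to\infty$.

Next let $d'$ and $d\ge2d'$ be any two steps occurring in $F$. From $D(d')\le D(2d')$ we get $K(d')-K(2d')\le d'^2$. Convexity gives $K(d')-K(d)\le(d-d')d'$. Since $D(d)=D(d')$,

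$$G(d)\le dd'. \tag{10}$$

Suppose that $d\to d_\infty\in(0,\infty)$ along a subsequence. Then $G(d)\to\mathbb E\rho_{d_\infty}(g)>0$, which contradicts (10) with $d'=d_1$. So regular steps tend to zero and spike steps tend to infinity.

A spike is supported on $\{\xi\ge d/2\}$, whose measure tends to zero. Lemma 3(a) gives $\langle z,x\rangle\to0$, and then (5) gives $\chi=O(\delta^2)$. ∎

### Proof of Lemma 6

Put $\bar z=\mathbb E_0z$, so that $\bar z\le T$ and

$$x=u+r+(1-\chi)\bar z,\qquad \|r\|\le\chi. \tag{11}$$

Hence $R(T)\le\|u\|+\chi=O(\delta^2)$. By (9) and its counterpart under (H),

$$T\ge(1-o(1))T_*\ \text{ under (L)},\qquad T\gtrsim T_*\ \text{ under (H)}. \tag{12}$$

In particular, $\Delta\gtrsim\delta$.

*Step 1: displacement raises the rounding error.* By Lemma 5 we can choose $M\to\infty$ such that $M\le Ld/2$ for all regular states and $M<d/2$ for all spikes. Let $B=\{\xi\le M\}$, so that $\mu(B)\to1$. On $B$, spikes vanish and regular states are not clipped.

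Put $\lambda=1-\chi+\tau$, which tends to one, and $e=x/\lambda-\xi$. By (11),

$$e=\frac{1-\chi}{\lambda}(\bar z-\xi)\quad\text{on }B.$$

So $|e|\le\Delta/2$ and $e(\bar z-\xi)\ge e^2$ on $B$. For regular $z$ with step $d$, we have $(z-\xi)^2=\rho_d(\xi)$ and $\rho_d(x/\lambda)\le(z-\xi-e)^2$ on $B$. Averaging over $z$ gives

$$e^2\le\mathbb E_0\rho_d(\xi)-\mathbb E_0\rho_d(x/\lambda)\quad\text{on }B. \tag{13}$$

The function $\sqrt{\rho_d}$ is 1-Lipschitz and at most $d/2$. So Lemma 3(b) gives, whenever $d\to0$ and $Ld\ge M$,

$$\big|\sqrt{G(d)}-d/\sqrt{12}\big|\le\|e1_B\|+o(d). \tag{14}$$

Some regular step is at most $\Delta$. For a regular step $d\ge2\Delta$, (10) and (14) therefore give $(1-o(1))d/\sqrt{12}\le\sqrt{d\Delta}+\Delta/2$. Thus all regular steps are $O(\Delta)$.

*Step 2: optimality limits the rounding error.* Let $d$ be a regular step. Choose $d'$ at random so that $1/d'$ is uniform on $[1/d-d^{-1/2},1/d]$. Then $d\le d'\le(1+o(1))d$. Since $D(d)\le D(d')$ and $K(d')\le K(d)$,

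$$G(d)\le G(d')\le d'^2\langle\rho_1(\xi/d')\rangle .$$

If $\xi_j\ge d^{1/4}$, then $\xi_j/d'$ is uniform on an interval of length at least $d^{-1/4}$. So $\rho_1(\xi_j/d')$ has mean $1/12+o(1)$. The other coordinates have measure $o(1)$ by Lemma 5. Thus $G(d)\le(1/12+o(1))d^2$.

Average (13) over $B$, and use this bound together with Lemma 3(b). The result is $\|e1_B\|=o(\Delta)$. By (14), for any fixed $C$,

$$G(d)=d^2/12+o(\Delta^2)\quad\text{uniformly for }M/L\le d\le C\Delta. \tag{15}$$

*Step 3: a common step.* For regular steps $d$ and $d'$, convexity of $K$ and (15) give

$$0\le D\Big(\frac{d+d'}2\Big)-\frac{D(d)+D(d')}2\le-\frac{(d-d')^2}{48}+o(\Delta^2).$$

So every regular step is $(1+o(1))\Delta$. Jensen's inequality for $K$ and (15) then give $D(\Delta)\le\min D+o(\Delta^2)$. Comparing $\Delta$ with $(1\pm\epsilon)\Delta$, we obtain

$$2\epsilon T\langle(\xi-(1+\epsilon)T)_+\rangle\le K(\Delta)-K((1+\epsilon)\Delta)\le(2\epsilon+\epsilon^2+o(1))\frac{\Delta^2}{12},$$

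$$2\epsilon T\langle(\xi-(1-\epsilon)T)_+\rangle\ge K((1-\epsilon)\Delta)-K(\Delta)\ge(2\epsilon-\epsilon^2-o(1))\frac{\Delta^2}{12}.$$

These inequalities imply (6).

*Step 4: the loss.* By (11), $\|x-\bar z\|\le\|u\|+2\chi=o(\Delta)$. We also have $\|(\bar z-\xi)1_B\|=o(\Delta)$. So (15) gives $\|(z-\bar z)1_B\|^2\sim\Delta^2/12$ for regular $z$.

Regular states $z,z'$ with steps $d\le d'$ satisfy

$$|z-z'|\le d'+\big[(\xi-Ld)_+-(\xi-Ld')_+\big].$$

The bracket has squared norm at most $K(d)-K(d')=G(d')-G(d)=o(\Delta^2)$. Hence $\|(z-\bar z)1_{B^c}\|=o(\Delta)$, and

$$\theta(z)\sim\|z-x\|\sim\Delta/\sqrt{12}.$$

Spikes have $\|z-x\|^2\to2$. Substituting into (5) gives $\tau\sim\Delta^2/24+\chi$. Since $\tau=O(\delta^2)$, we also get $\Delta=O(\delta)$. ∎

### Proof of Lemma 7

Lemma 6 gives $\bar z=\min(\xi,T)+o(T)$ uniformly over coordinates. Also $u=Y+\tau\min(\xi,T)$. So (7) follows from (11).

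For a regular state $z_0$, we have $\min(\xi,T)\le2z_0+d(z_0)$ and $\|z_0-x\|\to0$. The second claim now follows from Lemma 3(a). Applied to the support of a spike $z$, it gives $\tau=\langle u,z\rangle=\langle Y,z\rangle+o(\tau)$. ∎

### Proof of Theorem 1

Fix $\epsilon\in(0,1/4)$. By (7), $\xi\ge(1-\epsilon)T$ implies $x\ge(1-2\epsilon)T$ for large $L$. Since $\tau\xi\le x$, the second inequality in (6) gives

$$\langle x^21_{x\ge(1-2\epsilon)T}\rangle\ge(1-2\epsilon)\,\tau T\langle(\xi-(1-\epsilon)T)_+\rangle\gtrsim\delta^4 .$$

By (9), $(1-2\epsilon)T\le(1+o(1))T_*$. As $\epsilon$ is arbitrary, this and (12) give $T\sim T_*$.

We next exclude spikes. Let $Y'=\tau(\xi-2T)_+$. Lemma 7 gives $\|Y-Y'\|\le\tau\|T1_{\xi>T}\|=o(\tau)$. By (6), $T\langle Y'\rangle\le\tau\Delta^2/6$. On $\{x\le(1+\epsilon)T\}$, (7) gives $Y'\le2\epsilon T$. Elsewhere $Y'\le x$. So by (9),

$$\|Y'\|^2\le2\epsilon T\langle Y'\rangle+\langle x^21_{x>(1+\epsilon)T}\rangle\le\epsilon\tau\Delta^2/3+o(\delta^4).$$

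Thus $\|Y\|=o(\tau)$. By Lemma 7, $F$ contains no spike for large $L$.

Every $z\in F$ therefore has $\theta(z)\sim T_*/(\sqrt{12}\,L)$. Divide by the value of $\theta^*$ in Lemma 4, and apply (2) and Lemma 2. ∎

### Proof of Theorem 2

Statement 1 is part of Lemma 4. Put $X=(x-T)_+$, $H=\{x>T/2\}$ and $\omega=\chi/\tau$. Lemmas 3(d) and 6 give

$$\|T1_H\|\asymp\|X\|\asymp\tau\asymp\Delta^2,\qquad T\langle X\rangle\sim\frac{\alpha-2}2\|X\|^2,\qquad \frac{\Delta^2}{24}\sim(1-\omega)\tau. \tag{16}$$

By (7), $\{\xi>3T/4\}\subset H$ for large $L$. In particular, $X$ and $Y$ vanish outside $H$.

*Step 1: $\|X-Y-r\|=o(\tau)$.* On $\{\xi>T\}$, (7) gives $X=Y+r+o(T)$. On $\{\xi\le T\}$, it gives $0\le X\le r+o(T)1_H$, while $Y=0$. Every rounding satisfies $Q_d(\xi)\le2\xi$, because zero is a level. So Lemmas 5 and 7 give $\|r1_{\xi\le T}\|\le\chi\cdot o(1)$. The claim follows from (16).

*Step 2: $\|Y\|\le(1+o(1))\tau$.* Fix a large $A$, and round $Y$ with step $AT/L$. Since $Y\le x$, the error has norm at most

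$$R(AT)+(A/L)\|T1_H\|\le(CA^{1-\alpha/2}+o(1))\tau,$$

with $C$ independent of $A$. Hence $\mathrm{dist}(Y,\mathcal Q)=o(\tau)$, and Lemma 1 gives $\|Y\|\le h(Y)+o(\tau)$. Finally, $h(Y)\le h(u)=\tau$ because $0\le Y\le u$.

*Step 3: the shape of a spike.* Suppose that $F$ contains a spike. Then Step 2 and Lemma 7 give $\|Y\|\sim\tau$, and $\|z-Y/\tau\|\to0$ for every spike $z$. So $\|r-\omega Y\|=o(\tau)$. The last estimate is trivial if there is no spike. By Step 1, in either case

$$\|X-(1+\omega)Y\|=o(\tau). \tag{17}$$

*Step 4: the balance equation.* The left sides of (6) differ from $T\langle(\xi-T)_+\rangle$ by at most $T^2\mu(H)=o(\Delta^2)$. As $\epsilon$ is arbitrary in (6),

$$T\langle Y\rangle\sim\tau\Delta^2/12\sim2(1-\omega)\tau^2 .$$

Taking the inner product with $T1_H$ in (17) gives $T\langle X\rangle=(1+\omega)T\langle Y\rangle+o(\tau^2)$. By (16) and (17),

$$R(T)^2\sim\frac{4(1-\omega^2)}{\alpha-2}\,\tau^2,\qquad \frac{\|Y\|^2}{\tau^2}=\frac4{\alpha-2}\cdot\frac{1-\omega}{1+\omega}+o(1). \tag{18}$$

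There are three cases.

- If $\alpha>6$, the last ratio stays below a constant less than one. By Step 3 there are no spikes, and $\omega=0$.
- If $\alpha<6$, Step 2 forces $\omega$ to stay away from zero. So spikes exist, the ratio tends to one, and $\omega\to(6-\alpha)/(\alpha+2)$.
- If $\alpha=6$, then $\omega=0$ when there is no spike. When there is one, Step 3 and (18) give $\omega\to0$.

In all cases, (16) and (18) yield

$$\Delta^4\sim36(\alpha-2)\min\{4,\alpha-2\}\,R(L\Delta)^2 .$$

By Lemma 3(d), this means $\Delta/\sqrt{12}\sim\bar\theta$. Statements 2 and 3 now follow from Lemmas 2, 5 and 6.

For $\alpha<6$, every mixing law has

$$\chi\sim\frac{\omega}{1-\omega}\cdot\frac{\Delta^2}{24}\sim\frac{6-\alpha}{4(\alpha-2)}\,\bar\theta^2 .$$

The upper and lower spike frequencies of a run are spike masses of mixing laws. This proves statement 4. ∎

### Proof of Corollary 1

By Lemma 2, eventually $F(\bar w^t)\subset F(p)$. For $z\in F(p)$ and an optimum $\hat z$, we have $\|z-p\|\le\|\hat z-p\|$. Hence $\|z-x\|\le\|\hat z-x\|+2\|u\|$. Lemma 4 gives $\|u\|=o(\theta^*)$. ∎

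### Proof of Theorem 3

By Lemma 2, it suffices to show that $\mathbb P(F(x)\cap F\ne\emptyset)\to0$. Constants $c,C>0$ depend only on $\mathcal A$ and may change from line to line. Put $m_i=(a_{i-1}+a_i)/2$, $Q=Q_1$ and $\ell_n=n^{-1}\log^2n$. We generate the teacher from a standard Gaussian $g$.

*Step 1: a good event.* The function $D_\infty(s)=\mathbb E(|g|-Q_s(|g|))^2$ is real analytic on $(0,\infty)$. It takes values in $(0,1)$ and tends to one at both ends. So it has finitely many minimizers, each of finite order.

For any fixed $C_0$, the following hold with probability tending to one:

$$\langle x^4\rangle\le4,\qquad \sup_s|D_x(s)-D_\infty(s)|\le n^{-1/3}, \tag{19}$$

$$|J|\le C\mu(x\in J)+\ell_n\quad\text{for all open intervals }J\subset[0,C_0]. \tag{20}$$

For the second bound in (19), note that $a\mapsto a^2-(a-Q_s(a))^2$ has derivative in $[0,4a]$ for $a\ge0$. So the supremum is at most $4\int_0^\infty a\,|\mu(x>a)-\mathbb P(|g|>a)|\,da$. Now use the Dvoretzky–Kiefer–Wolfowitz inequality, together with the high-probability bounds $\max_jx_j\le\log n$ and $|\|w^*\|-1|\le n^{-1/2}\log n$. For (20), apply Chernoff's bound on a grid of mesh $\ell_n/8$.

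Steps 2–4 take place on this event, for an arbitrary mixing law.

*Step 2: the steps are spread out.* By (19) and Lemma 1, $c\le h(x)\le1-c$. So $\|u\|\ge\langle u,x\rangle\ge1-h(x)\ge c$. Hölder's inequality then gives

$$1\ge\tau\ge\langle u\rangle\ge\|u\|^3/\langle u^4\rangle^{1/2}\ge c .$$

For $z\in F$ we have $z\le2\xi\le2x/\tau$, so $(a_1d(z))^2\le\langle z^4\rangle\le C$. Thus all steps lie in a fixed interval $I=[1/a_L,d_+]$. We take $C_0=2d_+a_L$.

By (4), $x=\psi(\xi)$ for the strictly increasing function $\psi(s)=\tau s+\mathbb E_\Pi Q_{d(z)}(s)$. So (20) gives

$$\tau(s'-s)\le\psi(s')-\psi(s)\le C\mu(s<\xi<s')+\ell_n\qquad(0\le s<s'\le d_+a_L). \tag{21}$$

Let $d\le d'$ be steps in $F$, with codes $q\ge q'$. Then

$$a_1^2\,\mu(dm_1\le\xi\le d'm_1)\le\|q\|^2-\|q'\|^2=d^{-2}-d'^{-2}.$$

Across $[dm_1,d'm_1]$, including jumps at the endpoints, $\psi$ increases by at least $c\,\Pi(d\le d(z)\le d')$. Hence (21) gives, for every interval $J$,

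$$\Pi(d(z)\in J)\le C(|J|+\ell_n). \tag{22}$$

If $\hat z$ is optimal, then $h(x)d(\hat z)$ minimizes $D_x$. By (19), $d(\hat z)$ lies within $Cn^{-c}$ of a fixed finite set. Call the states of $F$ with this property and with step in $I$ *candidates*. The codes in $F$ are ordered coordinatewise, so their squared norms are at least $c/n$ apart. There are thus $O(n^{1-c})$ candidates, and they are determined by $\xi$.

*Step 3: linear conditions.* Suppose that $\hat z\in F$ is optimal, with step $\hat d$. By Lemma 1, its code equals both $Q(\xi/\hat d)$ and $Q(x/(h(x)\hat d))$.

For $1\le i\le L$, let $j_i$ index the largest coordinate of $\xi$ below $\hat dm_i$, and let $j_i'$ index the smallest one above. Then $x_{j_i}<h(x)\hat dm_i<x_{j_i'}$ are consecutive values of $x$. By (20), they exist and differ by at most $\ell_n$. The corresponding values of $\xi$ differ by at most $\ell_n/\tau$. Therefore

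$$\xi_{j_i}=\hat dm_i+O(\ell_n),\qquad p_{j_i}=(h(x)-\tau)\hat dm_i+O(\ell_n).$$

Since $h(x)-\tau=\langle p,\hat z\rangle$, we obtain

$$|\Lambda(p)|\le C\ell_n,\qquad\text{where}\quad\Lambda(y)=\big(y_{j_i}/m_i-\hat d\langle y,\hat z\rangle\big)_{i=1}^L. \tag{23}$$

Here $|\cdot|$ is the Euclidean norm. The linear map $\Lambda$ depends only on $\xi$ and $\hat z$, and $|\Lambda|\le C$ on $F$.

*Step 4: two conditions are independent.* Put

$$W(d)=\big(Q(\hat dm_i/d)/m_i\big)_{i=1}^L,\qquad \phi(d)=\hat d\,\langle Q(\xi/d),\hat z\rangle .$$

The vector $W$ is constant between the breakpoints $\hat dm_i/m_k$, and its values lie in a fixed finite set. If the step $d$ of $z\in F$ is farther than $C\ell_n$ from all breakpoints, then

$$\Lambda(z)=d\,\big(W(d)-\phi(d)\mathbf 1\big).$$

By (22), the other states have mass $O(\ell_n)$.

Call a step *low* if $d<\hat dm_1/m_L$, *high* if $d>\hat dm_L/m_1$, and *middle* otherwise. Away from breakpoints, the first coordinate of $\Lambda(z)$ minus the last is at least $c$ for low steps, and is zero for high steps. For high steps the first coordinate is $-\hat d\langle z,\hat z\rangle\le-\hat d^2/d\le-c$, because the codes are ordered. So (23) gives

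$$\Pi(\text{low})\le C(\Pi(\text{middle})+\ell_n),\qquad \Pi(\text{high})\le C(\Pi(\text{low})+\Pi(\text{middle})+\ell_n).$$

Hence $\Pi(\text{middle})\ge c$.

Between breakpoints in the middle range, $W$ is nonzero. It is also not a multiple of $\mathbf 1$. Otherwise the numbers $Q(\hat dm_i/d)$ would be $L$ distinct positive levels, and hence equal to $a_1,\dots,a_L$. This is impossible, because $a_1/m_1=2>a_2/m_2$. Here we have used $L\ge2$.

For $d<d'$ in $I$ and in the middle range, every coordinate with $dm_L<\xi_j<d'm_L$ has $\hat z_j\ge c$ and changes level between the two roundings. So (21) gives

$$\phi(d)-\phi(d')\ge c(d'-d)-C\ell_n .$$

Partition $I$ into *blocks* of a small fixed length $\kappa$. For a block $b$ of positive mass, let $M_b$ be its $\Pi$-mass and $V_b$ the conditional mean of $\Lambda(z)$ on it.

Some interval between consecutive middle breakpoints has mass at least $c$. Discard the blocks that come within $\kappa$ of its endpoints, and those of mass less than $\kappa^2$. By (22), this removes mass $O(\kappa)$, and each block has mass $O(\kappa)$. So if $\kappa$ is small enough, two nonadjacent blocks remain. Label them 1 and 2. From now on, constants may depend on $\kappa$.

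For $b=1,2$ we have $V_b=d_b(W-\phi_b\mathbf 1)$, with the same $W$, with $d_b\ge c$, and with $|\phi_1-\phi_2|\ge c$. Thus the parallelogram they span has area $|V_1\wedge V_2|\ge c$.

The map $V\mapsto(V_1-V)\wedge(V_2-V)$ is affine, and $\sum_bM_bV_b=\Lambda(p)=O(\ell_n)$. The $V_b$ and the number of blocks are bounded. So there is a third block such that

$$M_1,M_2,M_3\ge c,\qquad |(V_1-V_3)\wedge(V_2-V_3)|\ge c. \tag{24}$$

*Step 5: the conditions are unlikely.* We return to the unconditioned law of the teacher. Triangulate each proper face of $P$ without adding vertices. Up to finitely many hyperplanes, the exterior of $P$ is a disjoint union of cells $\Sigma+\mathcal N$, as in the proof of Steiner's formula. Here $\Sigma$ is a top-dimensional simplex of a face, and $\mathcal N$ is the relatively open normal cone of that face. On a cell, let $\Pi$ be given by the barycentric coordinates of $p$ in $\Sigma$.

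Write $u=\varrho\hat u$ with $\|\hat u\|=1$, and let $k=\dim\mathcal N$. The two factors of a cell are orthogonal, so Lebesgue measure is proportional to $\varrho^{k-1}\,d\varrho\,d\hat u\,dp$. Also

$$\|x\|^2=\|p\|^2+2\varrho h(\hat u)+\varrho^2 .$$

Change variables from $\varrho$ to $\|x\|^2$ and restrict to the unit sphere. Given the cell and $\hat u$, the point $p$ then has density proportional to

$$\frac{\varrho^{k-1}}{\varrho+h(\hat u)},\qquad\text{where}\quad\varrho=\sqrt{1+h(\hat u)^2-\|p\|^2}-h(\hat u).$$

The convention $x\ge0$ only restricts $\hat u$ to be nonnegative.

This conditioning determines $\xi$. Fix a candidate for which $\Lambda$ is defined, and fix three blocks. Condition further on the weights of $\Pi$ outside these blocks, and on its normalized restriction to each of them. Now $V_1,V_2,V_3$ and $M_1+M_2+M_3$ are fixed. The point $p$ is an affine function of $M=(M_1,M_2)$ with bounded derivative. The density of $M$ is

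$$\Psi(M)\propto M_1^{n_1-1}M_2^{n_2-1}M_3^{n_3-1}\,\frac{\varrho^{k-1}}{\varrho+h(\hat u)},$$

where $n_b\le n$ counts the vertices of $\Sigma$ in block $b$.

Consider a point where $M_1,M_2,M_3,\varrho\ge c$. In a neighborhood of fixed radius, the Hessian of $\log\Psi$ is $O(n)$. So for $|a|\le n^{-1/2}$,

$$\Psi(M+a)+\Psi(M-a)\ge2\sqrt{\Psi(M+a)\Psi(M-a)}\ge c\,\Psi(M).$$

Integrating over $a\in\mathbb R^2$ in this disc shows that $\Psi(M)\le Cn$ at every such point.

Under the area bound in (24), the values of $M$ satisfying (23) form a set of area $O(\ell_n^2)$. Hence (23), (24) and $\|u\|\ge c$ hold together with conditional probability $O(n\ell_n^2)$.

Sum over the $O(n^{1-c})$ candidates and the boundedly many triples of blocks. Adding the failure probability of (19) and (20), we obtain

$$\mathbb P(F(x)\cap F\ne\emptyset)\le o(1)+O(n^{-c}\log^4n)\to0 .\qquad∎$$
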